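\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\T{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Stability in stochastic hypergraph matching:\\ exact comparison of reneging mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Bu\v{s}i\'c observed that the stability of a matching model on a hypergraph depends on how items renege, and not only on the reneging rates. We determine the worst case of this dependence exactly, for discrete-time models with i.i.d.\ batch arrivals and non-negative integer weights. Items renege independently, have lifetimes of finite mean, and may display information about when they will leave.

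Suppose that some classes change from one reneging mechanism to another. We compute the fraction of the stability region that is guaranteed to remain, over all hypergraphs, arrival laws, and mechanisms of the other classes. It equals the largest density of a set of review times at which the new mechanism can imitate the old one without anticipation.

For ordinary patience laws, this fraction is always $0$ or the reciprocal of an integer, and it is $1$ exactly when patience increases in the hazard rate order. More patience can therefore destroy stability under every policy. An arbitrarily small stochastic increase of a geometric law can remove all but an arbitrarily small fraction of the capacity of a suitable large model.

The hazard rate order is already necessary on one $3$-uniform hypergraph with three hyperedges. It is also the exact condition under Poisson arrivals of single items, provided that the two laws have no atoms and the new one charges every neighbourhood of $0$.
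\end{abstract}

\section{Introduction}

In a stochastic matching model, items of finitely many classes enter a buffer and leave it in groups prescribed by the hyperedges of a hypergraph. The model is stabilisable if some policy keeps bringing the buffer back to a bounded set. Without reneging, the known criteria involve only the hypergraph and the arrival rates \cite{MM, NB1, NB2, Mathieu}.

Nguyen and Bu\v{s}i\'c \cite{NB3} found that reneging changes the nature of the problem. When a matching needs two impatient items, one must wait for the other, and two reneging mechanisms with the same rate can give different stability regions. This article asks how far that dependence goes. Given two mechanisms, how much of the stability region can be lost by passing from one to the other, and when is nothing lost?

\subsection{Motivation}

With reneging, the stability region can seldom be computed, and the patience law is seldom known exactly. One would therefore like to establish stability for a convenient law, such as a geometric one, and transfer the conclusion to the true law. The same need arises in design. A better quantum memory or a new way of storing a perishable component changes a lifetime distribution, and one wants to know that the change is an improvement without solving the whole network again.

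The natural guess is that it suffices for lifetimes to become stochastically longer, since a controller can ignore items that it does not need. The guess is wrong. An early departure tells the controller which items not to count on, and postponing the departure postpones that information.

\subsection{Literature review}

For graphs with exponential patience, Jonckheere et al.\ \cite{JMRS} gave a stability criterion in which the values of the positive reneging rates play no role. Zubeldia et al.\ \cite{ZJM} analysed two small hypergraphs coming from quantum switches, where these values do matter. For general switches with finite memories, Bhambay et al.\ \cite{BVW} described the capacity region through a Markov decision process; see also \cite{Srikant}. Yan and Varma \cite{YV} showed that optimal throughput under abandonment is NP-hard to approximate within some constant factor. The effect of the patience law in large markets is studied in \cite{ADSW}, and the value of knowing departure times in \cite{ALO}. The closest work is \cite{NB3}, which exhibits sensitivity by comparing two mechanisms on one hyperedge. We know of no earlier necessary and sufficient comparison criterion.

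Our result is in the spirit of Blackwell's comparison of experiments \cite{Blackwell}, extended to sequential experiments by Greenshtein \cite{Greenshtein}: one source is always better than another if and only if it can reproduce it. We borrow the separation argument from that theory, and our couplings are causal in the sense of \cite{BBLZ}. Two things are different here. The decision problems must be built from hyperedges, which can only consume items and which the controller is free not to use. Also, when reproduction is impossible, we obtain the exact multiplicative loss. The idea of checking many declarations at once against their expected statistics is familiar from mechanism design \cite{JS}. The coupling that makes the hazard rate order sufficient is classical \cite{SS}.

\subsection{Contributions and organisation}

Let $\rho(Y,Y')$ be the fraction of the stability region that is retained in the worst case when a mechanism $Y$ is replaced by $Y'$ in some classes. Our main result, Theorem \ref{thm:main}, expresses $\rho(Y,Y')$ in terms of a single item, with no reference to hypergraphs. It holds in discrete time with batch arrivals, for items that renege independently and have finite mean lifetimes.

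For patience laws with survival functions $F$ and $F'$, the answer is explicit (Theorem \ref{thm:silent}). We have $\rho=0$ unless $F\le F'$, and in that case
\[
\frac1\rho=\min\big\{d\ge1 \;\big|\; F(s+d)F'(s)\le F(s)F'(s+d)\text{ for all }s\ge0\big\},
\]
with $\min\emptyset=\infty$. In particular, a change of patience law either never hurts, or can cost arbitrarily close to half of the capacity, if not more.

The article is organised as follows.
\begin{itemize}
\item Section \ref{sec:prelim} defines the model and describes its stability region by finite-horizon plans.
\item Section \ref{sec:case} treats a hypergraph with three hyperedges, on which every violation of the hazard rate order can destroy stability (Lemma \ref{lem:star}).
\item Section \ref{sec:criterion} defines the imitation density and shows that this fraction of the region is always retained (Lemma \ref{lem:lower}).
\item Section \ref{sec:game} introduces a game that detects a failure of imitation.
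\item Section \ref{sec:sharp} encodes the game in a hypergraph, which proves the main theorem, and draws the consequences.
\item Section \ref{sec:poisson} gives the comparison criterion for Poisson arrivals, for atomless laws of which the new one charges every neighbourhood of $0$ (Theorem \ref{thm:poisson}). Section \ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

A matching hypergraph $G=(V,E)$ consists of a finite set $V$ of classes and a finite set $E\subset\N^V\setminus\{0\}$. A matching of type $e$ removes $e_v$ items of each class $v$. We call $G$ unweighted if all weights are $0$ or $1$. The classes are divided into non-reneging classes $V^n$ and reneging classes $V^r$, and $e^n$ is the restriction of $e$ to $V^n$.

The buffer starts empty. At times $t=1,2,\dots$, i.i.d.\ batches in $\N^V$ arrive, with finite second moments. We write $\mu_v$ for the arrival rate of class $v$, and $\lambda=(\mu_u)_{u\in V^n}$.

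\begin{definition}
A reneging mechanism is the law of a process $Y=(Y_s)_{s\in\N}$, where $Y_s$ takes values in a finite set $\mathcal A_s$ containing a symbol $\dagger$. We require that $\dagger$ be absorbing and that the lifetime $T=\min\{s\mid Y_s=\dagger\}$ have finite mean.
\end{definition}

Each reneging class has a mechanism, and each of its items carries an independent copy of the process. We call $Y_s$ the status of the item at age $s$, and write $Y_{\le s}=(Y_0,\dots,Y_s)$. An item has age $0$ when it arrives. It is alive while its status is not $\dagger$, and only then can it be matched.

A mechanism is \emph{silent} if the status only says whether the item is alive. This is the usual model with i.i.d.\ patience times. We identify a silent mechanism with its survival function $F(s)=\P(T>s)$, and put $F(-1)=1$. The independent reneging of \cite{NB3} is the case $F(s)=(1-\alpha)^{s+1}$. A class has \emph{deadline} $d$ if its items are alive exactly at ages $0,\dots,d$. Other mechanisms describe, for instance, observed deterioration or warnings before departure.

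\begin{remark}
The formal model of \cite{NB3} has no ages, but it allows fractional quantities and correlated reneging within a class. We do not treat these two features, and we use none of the results of that paper.
\end{remark}

\subsection{Matching policies}

At time $t$, a policy chooses which items to match. It may use the history $\mathcal H_t$, generated by the arrivals and statuses up to time $t$ and by independent randomness. For convenience, matched items continue to display their statuses. This gives no advantage, as the policy could sample these statuses itself.

Let $Z(t)\in\N^V$ be the buffer content after the matchings of time $t$. Following \cite{NB3}, the model is \emph{stabilisable} if there are a policy and a finite set $C$ such that, for all $t$, almost surely
\[
\E\big[\min\{s\ge0\mid Z(t+s)\in C\}\;\big|\;\mathcal H_t\big]<\infty .
\]

\subsection{Plans and the stability region}

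A \emph{plan} of horizon $K$ is a policy for the times $1,\dots,K$ that has an unlimited supply of non-reneging items and makes an integrable number of matchings. Its \emph{rate} is the expected vector of non-reneging items used, divided by $K$. Let $\Lambda\subset\R_{\ge0}^{V^n}$ be the closure of the set of rates of all plans. It does not depend on the arrivals of non-reneging items.

Plans can be repeated and mixed, so their rates form a convex set containing $0$. The same holds for plans with a bounded number of matchings, whose rates are dense in $\Lambda$ by truncation. For $y\in\R^{V^n}$, we give a type-$e$ matching the \emph{reward} $\langle y,e^n\rangle$, and put $h(y)=\sup_{x\in\Lambda}\langle y,x\rangle$.

The next lemma is a finite-horizon counterpart of the description in \cite{BVW}. We prove it because we need it for general mechanisms.

\begin{lemma}
\label{lem:region}
If the model is stabilisable, then $\lambda\in\Lambda$. If $\lambda$ is in the interior of $\Lambda$, then the model is stabilisable.
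\end{lemma}

\begin{proof}
Suppose that $\lambda\notin\Lambda$, and choose $y$ with $\langle y,\lambda\rangle>h(y)$. As $h(y)$ is finite, matchings without reneging items have non-positive reward. Fix a policy and cut time into frames of length $K$. Call a matching internal if it uses reneging items, all of which arrived in the current frame. Given the past, the internal matchings of a frame form a plan, since the older items and the non-reneging arrivals act only as randomisation. Their conditional mean reward is thus at most $Kh(y)$, and their number is at most the number of arrivals in the frame.

Any other matching of positive reward uses an item that outlived the frame of its arrival. The mean number of such items per frame is at most $\sum_{v\in V^r}\mu_v\E[T_v]$, whatever $K$ is. By the strong law of large numbers for martingales, the total reward $R(t)$ satisfies $\limsup R(t)/t\le h(y)+O(1/K)$ almost surely. Letting $K\to\infty$ removes the error term. A stabilising policy visits $C$ infinitely often, and along these visits $R(t)/t\to\langle y,\lambda\rangle$. Hence no policy is stabilising.

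Now let $\lambda$ be interior. For some $\varepsilon>0$, each vector $\lambda+\varepsilon\mathbf 1_U$, $U\subset V^n$, is the rate of a plan $\Phi_U$. We may assume that these plans have a common horizon $K$ and use at most $b$ non-reneging items. Group the frames into rounds of $N$ frames. At the start of a round, let $U=\{u\in V^n\mid Z_u\ge Nb\}$. Run $\Phi_U$ afresh in each frame of the round. If a matching lacks a non-reneging item, cancel it and let the plan continue as if it had been made.

No class in $U$ is ever lacking. When a class $u\notin U$ is lacking for the $j$-th time in the round, its planned use in the round exceeds its arrivals by at least $j$. At the ends of frames, this excess is a centred random walk with finite variance, and within a frame it rises by at most $b$. By Doob's inequality, the mean number of cancellations is $O(\sqrt N)$. For $u\in U$, the mean increment of $Z_u$ over the round is therefore $-\varepsilon NK+O(\sqrt N)$, which is at most $-1$ for large $N$. Fix such an $N$. The drift of $\sum_{u\in V^n}Z_u^2$ over a round is then at most $c_1-\sum_{u\in V^n}Z_u$ for a constant $c_1$.

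At the end of a round, consider all reneging items that have arrived so far, matched or not. For each, take the conditional expected number of ends of rounds, from the present one on, at which it is alive. Let $Q$ be the sum of these numbers. Since lifetimes have finite mean, the drift of $Q$ is at most $c_2-\sum_{v\in V^r}Z_v$ for a constant $c_2$. So the non-negative integrable process $Q+\sum_{u\in V^n}Z_u^2$ has drift at most $-1$ outside $C=\{z\mid\|z\|_1\le c_1+c_2+1\}$. Optional stopping gives stability.
\end{proof}

We call $\Lambda$ the \emph{stability region}; what happens on its boundary will not matter. If there is one non-reneging class, then $\Lambda$ is an interval, and we call its right end the \emph{capacity}.

A \emph{setting} consists of a hypergraph, an arrival law for the reneging classes, a set of \emph{marked} reneging classes, and a mechanism for each unmarked reneging class. We write $\Lambda(Y)$ and $h_Y$ for the objects obtained when all marked classes have mechanism $Y$. The quantity that we want to compute is
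\[
\rho(Y,Y')=\sup\big\{\theta\in[0,1]\;\big|\;\theta\Lambda(Y)\subset\Lambda(Y')\text{ in every setting}\big\}.
\]

\section{A case study: a star with three hyperedges}
\label{sec:case}

Let $F$ and $F'$ be silent mechanisms. Recall that $F'$ dominates $F$ in the \emph{hazard rate order} if
\begin{equation}
\label{eq:hr}
F(t)F'(s)\le F(s)F'(t)
\end{equation}
for all $-1\le s<t$. It is enough to check this for $t=s+1$. The case $s=-1$ is the usual stochastic order $F\le F'$, which is strictly weaker. For example, at ages $0,1,2,\dots$, take
\begin{equation}
\label{eq:example}
F=(1,\tfrac12,\tfrac12,0,\dots),\qquad F'=(1,1,\tfrac12,0,\dots).
\end{equation}
Here the short-lived half of the items stay one period longer under $F'$, and \eqref{eq:hr} fails for $s=1$, $t=2$.

Consider the reneging classes $x,b,v,w$, the non-reneging classes $u_b,u_v,u_w$, and the three hyperedges
\[
\{u_b,x,b\},\qquad\{u_v,x,v\},\qquad\{u_w,x,w\}.
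\]
Only $v$ is marked.

\begin{lemma}
\label{lem:star}
Suppose that $F'$ does not dominate $F$ in the hazard rate order. Then there are deadlines for $x,b,w$ and an arrival law for which this model is stabilisable when $v$ has law $F$, but not when $v$ has law $F'$.
\end{lemma}

\begin{proof}
Let \eqref{eq:hr} fail for the pair $(s,s+1)$. Give $x$, $b$ and $w$ the deadlines $s+1$, $\max(s,0)$ and $0$. In each period, a triple $(x,b,v)$ arrives with probability $q$. Independently, one item $w$ arrives with probability $1/2$. We first find rewards $y$ in $[0,2]$ for which the optimal mean reward $J$ of an isolated triple satisfies $J(F)>J(F')$.

If $s=-1$, give reward $1$ to the hyperedge containing $v$ and $0$ to the others. Then $J(F)=F(0)>F'(0)=J(F')$.

If $s\ge0$, choose $\kappa$ with
\[
\frac{F'(s+1)}{F'(s)}<\kappa<\frac{F(s+1)}{F(s)},
\]
and give the three hyperedges the rewards $1+\kappa/2$, $1$ and $2$, in the order listed. It is optimal to match $x$ with the first $w$ that appears, and otherwise to wait until age $s$. At that age, taking $b$ gives $1+\kappa/2$. Waiting gives $1+\pi/2$, where $\pi$ is the conditional probability that $v$ is alive at age $s+1$. Hence
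\[
J(F)=2\big(1-2^{-s-1}\big)+2^{-s-1}\Big(1+\frac\kappa2+\frac12\big(F(s+1)-\kappa F(s)\big)^+\Big).
\]
The same formula holds for $F'$, for which the positive part vanishes. So $J(F)>J(F')$.

Under $F$, apply the optimal rule to each triple that has no other triple in the preceding $s+1$ periods. These triples do not compete for items $w$, so $h_F(y)\ge q(1-q)^{s+1}J(F)$.

Under $F'$, fix a plan and an item $x$. Matching $x$ with a $w$ or within its own triple is a strategy for the isolated problem, so it contributes at most $J(F')$. The probability that an item of another triple is alive during the life of $x$ is $O(q)$, because lifetimes have finite mean. Every matching uses an $x$, so $h_{F'}(y)\le qJ(F')+O(q^2)$.

For small $q$ we get $\Lambda(F)\not\subset\Lambda(F')$. Each hyperedge can be used alone at a positive rate under $F$, so the convex set $\Lambda(F)$ is the closure of its interior. As $\Lambda(F')$ is closed, it misses an interior point of $\Lambda(F)$, and Lemma \ref{lem:region} concludes.
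\end{proof}

In example \eqref{eq:example}, the controller must decide at age $1$ whether to give up $b$ in the hope of using $v$. Under $F$ it already knows whether $v$ will be there. Under $F'$ it does not, and the extra period of life is of no use to it.

\section{Comparison criterion in the general case}
\label{sec:criterion}

\subsection{Imitation density}

A controller with items of type $Y'$ may pretend that they are of type $Y$, by inventing their histories as time passes. If it makes matchings only at certain review times, the pretence has to hold only at those times.

\begin{definition}
\label{def:good}
A finite set of ages $S\subset\N$ is \emph{good} for $(Y,Y')$ if there is a coupling of $Y$ and $Y'$ such that, for every $s\in S$,
\begin{itemize}
\item[(a)] $Y_{\le s}$ and $Y'$ are conditionally independent given $Y'_{\le s}$;
\item[(b)] $Y_s\ne\dagger$ implies $Y'_s\ne\dagger$, almost surely.
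\end{itemize}
Otherwise $S$ is \emph{bad}.
\end{definition}

For $S=\{s_1<\dots<s_j\}$, condition (a) says that the coupling can be produced online. At age $s_i$, one draws $Y_{\le s_i}$ from a law that depends only on $Y_{\le s_{i-1}}$ and $Y'_{\le s_i}$.

\begin{definition}
A finite set of times $\T\subset\Z$ is \emph{admissible} if $(\T-\tau)\cap\N$ is good for every $\tau\in\Z$. Let $m_K$ be the largest size of an admissible subset of $\{1,\dots,K\}$. The \emph{imitation density} is
\[
\delta(Y,Y')=\lim_{K\to\infty}\frac{m_K}{K}=\inf_{K\ge1}\frac{m_K}{K}.
\]
\end{definition}

Subsets and translates of admissible sets are admissible. So $m_K$ is subadditive, and the limit exists and equals the infimum.

\subsection{The guaranteed fraction}

\begin{lemma}
\label{lem:lower}
In every setting, $\delta(Y,Y')\,\Lambda(Y)\subset\Lambda(Y')$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a plan of horizon $K$ and rate $x$ under $Y$. Take an admissible set $\T_0\subset\{1,\dots,L\}$ of size $m_L$. Draw $\sigma$ uniformly in $\{1-L,\dots,K-1\}$, and let $\T=(\T_0+\sigma)\cap\{1,\dots,K\}$. This set is admissible, and it contains each $t\in\{1,\dots,K\}$ with the same probability $m_L/(L+K-1)$.

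We define a plan under $Y'$. Give each marked item, arriving at time $\tau$ say, a virtual history of type $Y$, using the coupling for $(\T-\tau)\cap\N$. Do this independently for different items. By (a), at each time $t\in\T$ all virtual histories can be extended up to time $t$ without anticipation. At that time, replay $\Phi$ on the virtual histories, and carry out only the matchings that $\Phi$ makes at time $t$. Do nothing at times outside $\T$.

The items required are alive by (b). They have not been used before, since our matchings are a subset of those of $\Phi$. Given $\T$, the virtual system has exactly the law of the system under $Y$. The new plan therefore has rate $\frac{m_L}{L+K-1}x$. Let $L\to\infty$.
\end{proof}

\section{The inspection game}
\label{sec:game}

To show that Lemma \ref{lem:lower} is sharp, we need a test that can be passed with items of type $Y$ but not with items of type $Y'$. A hyperedge can check that an item is alive only by consuming it. So each item can be checked once, and the controller knows of the check when it acts. The following game has these two restrictions.

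\subsection{Definition}

Fix a non-empty set $S=\{s_1<\dots<s_j\}$. Let $\Omega_i=\mathcal A_0\times\dots\times\mathcal A_{s_i}$ be the set of histories of type $Y$ up to age $s_i$. Let $\xi_1,\dots,\xi_{j-1}$ be independent fair bits, put $\xi_j=1$, and let $I=\min\{i\mid\xi_i=1\}$.

A player holds one item, independent of the bits. At stage $i\le I$, she sees $\xi_i$ and the history of her item up to age $s_i$, and she declares some $\omega_i\in\Omega_i$. At stage $I$ the item is inspected and the game ends. Her play is \emph{legal} if the last status in $\omega_I$ is $\dagger$ whenever her item is dead at age $s_I$. Declaring $(\dagger,\dots,\dagger)$ is always legal. The \emph{transcript} is $(I,\omega_1,\dots,\omega_I)$.

Let $P$ be the law of the transcript when the item has type $Y$ and the player tells the truth. Let $\mathcal Q$ be the set of laws of the transcript under legal randomised strategies with an item of type $Y'$. The game is finite, so $\mathcal Q$ is a polytope.

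\subsection{Detecting a bad set}

\begin{lemma}
\label{lem:swap}
If $S$ is bad, then $P\notin\mathcal Q$.
\end{lemma}

\begin{proof}
Suppose that a legal strategy produces $P$. Let $\omega_i$ be its declaration at stage $i$ if the game goes on, and $\tilde\omega_i$ its declaration if the game ends there. Both are functions of $Y'_{\le s_i}$ and of the player's random seed. Every value of $I$ has positive probability, so for each $i$ the vector $(\omega_1,\dots,\omega_{i-1},\tilde\omega_i)$ has the law of $(Y_{\le s_1},\dots,Y_{\le s_i})$.

Set $Y_{\le s_j}=\tilde\omega_j$ and extend it to a process of law $Y$. This coupling satisfies (a), and $Y_{\le s_i}=\omega_i$ for $i<j$. The legality of $\tilde\omega_i$ gives
\begin{equation}
\label{eq:weak}
\P\big(Y_{\le s_{i-1}}=\omega,\ Y_{s_i}\ne\dagger\big)\le\P\big(Y_{\le s_{i-1}}=\omega,\ Y'_{s_i}\ne\dagger\big)
\end{equation}
for all $\omega\in\Omega_{i-1}$. For $i=1$, the condition on the past is void.

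We repair the coupling one stage at a time. Suppose that it satisfies (a), that (b) holds at $s_1,\dots,s_{i-1}$, and that \eqref{eq:weak} holds at stages $i,\dots,j$. For each $\omega\in\Omega_{i-1}$, put
\begin{align*}
B&=\{Y_{\le s_{i-1}}=\omega,\ Y_{s_i}\ne\dagger,\ Y'_{s_i}=\dagger\},\\
C&=\{Y_{\le s_{i-1}}=\omega,\ Y_{s_i}=\dagger,\ Y'_{s_i}\ne\dagger\}.
\end{align*}
By \eqref{eq:weak}, $\P(B)\le\P(C)$. If $\P(B)>0$, use an independent coin to select $C_0\subset C$ with $\P(C_0)=\P(B)$. On $B$, replace $Y$ by an independent sample from its law given $C$. On $C_0$, replace $Y$ by an independent sample from its law given $B$.

This exchange preserves the law of $Y$ and the value of $Y_{\le s_{i-1}}$, and it makes (b) true at $s_i$. It preserves (a), because for $l\ge i$ the new $Y_{\le s_l}$ is a function of the old one, of $Y'_{\le s_l}$, and of independent randomness.

It remains to check \eqref{eq:weak} at a stage $l>i$, for a history $\omega'\in\Omega_{l-1}$. The left side has not changed, and it is zero unless $\omega'$ is alive at age $s_i$. In that case, the old event on the right has both processes alive at age $s_i$. It is thus disjoint from all the events $B$ and $C$, and the right side has not decreased.

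After $j$ repairs, the coupling shows that $S$ is good.
\end{proof}

Let $S$ be bad. By separation, there are a function $\varphi$ of the transcript, with values in $[-1,1]$, and a number $\gamma>0$ such that
\[
\E_P[\varphi]\ge\gamma,\qquad \E_Q[\varphi]\le-\gamma\quad\text{for all }Q\in\mathcal Q.
\]
Now let one player play $n$ games in parallel, with independent items and bits. At each stage she sees all the games and declares a vector in $\Omega_i^n$; the entries for finished games are ignored. She \emph{passes} if the sum of $\varphi$ over the $n$ transcripts is non-negative.

\begin{lemma}
\label{lem:parallel}
With items of type $Y$, truthful play fails with probability at most $1/(n\gamma^2)$. With items of type $Y'$, every legal strategy passes with probability at most $j/(n\gamma^2)$.
\end{lemma}

\begin{proof}
The first claim is Chebyshev's inequality. For the second, define the value of a position in a single game as the best expected score $\varphi$ that legal play can obtain from it. Let $U_i^a$ be the value of game $a$ just after the observations of stage $i$, and $V_i^a$ its value just after the declaration. Once the game is over, both equal its score. The initial value satisfies $V_0^a\le-\gamma$, and $V_i^a\le U_i^a$. The total score therefore satisfies
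\[
\sum_{a=1}^nV_j^a\le-n\gamma+\sum_{i=1}^j\sum_{a=1}^n\big(U_i^a-V_{i-1}^a\big).
\]
Given the random seed and the play up to the end of stage $i-1$, the variables $U_i^a$ are independent over $a$, lie in $[-1,1]$, and have means $V_{i-1}^a$. So the double sum has mean $0$ and variance at most $jn$, and Chebyshev's inequality applies again.
\end{proof}

\section{Sharpness and the comparison theorem}
\label{sec:sharp}

\subsection{Sharpness of Lemma \ref{lem:lower}}

We build a hypergraph in which every batch starts new inspection games, and every matching must play the current stage of all games in progress. A controller may skip a stage, but only by making no matching in that period. Under $Y'$ it is then forced to skip all periods outside an admissible set.

\begin{lemma}
\label{lem:upper}
For every $\varepsilon>0$, there is a setting with one non-reneging class whose capacity is at least $1-\varepsilon$ under $Y$ and at most $\delta(Y,Y')+2\varepsilon$ under $Y'$. The hypergraph is unweighted, the batches are bounded, and all unmarked reneging classes have deadlines.
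\end{lemma}

\begin{proof}
Choose $K$ with $m_K/K\le\delta(Y,Y')+\varepsilon$. For every inadmissible $\T\subset\{1,\dots,K\}$, fix an integer $\tau$ and a bad set $S$ with $\tau+S\subset\T$. Let $\mathcal B$ be the finite family of these bad sets, and let $W\in\N$ bound their elements. For each $S\in\mathcal B$ we use the notation $s_i$, $\Omega_i$, $\varphi$ of Section \ref{sec:game}, with a common $\gamma$. The integers $n$ and then $N$ will be taken large.

\medskip\noindent\emph{Classes and arrivals.}
A \emph{colour} consists of a label in $\{1,\dots,N\}$ and a table of bits $\xi(S,a,i)$, indexed by $S\in\mathcal B$, $1\le a\le n$ and $1\le i<|S|$. Each colour $c$ has the following reneging classes:
\begin{itemize}
\item $\mathrm{clock}(c,d)$, with deadline $d$, for $0\le d\le W$;
\item $\mathrm{item}(c,S,a)$, marked, for $S\in\mathcal B$ and $1\le a\le n$;
\item $\mathrm{key}(c,S,i,D)$, with deadline $W$, for $S\in\mathcal B$, $1\le i<|S|$ and $D\in\Omega_i^n$.
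\end{itemize}
At each time $t$, an independent uniform colour $c_t$ is drawn, and one item of each of its classes arrives. The only non-reneging class is $u$.

The \emph{test} $(\tau,S)$ consists of $n$ parallel games on the items $\mathrm{item}(c_\tau,S,a)$ that arrive at time $\tau$. Its stage $i$ takes place at time $\tau+s_i$ and, for $i<|S|$, uses the bits $\xi(S,\cdot,i)$ of the colour $c_{\tau+s_i}$.

\medskip\noindent\emph{Hyperedges.}
A hyperedge is described as follows. Choose distinct colours $g_0,\dots,g_W$, where $g_d$ stands for the colour drawn $d$ periods ago. Include $u$ and all the classes $\mathrm{clock}(g_d,d)$. Then treat separately each pair $(S,i)$ with $S\in\mathcal B$ and $1\le i\le|S|$. For this pair, put $c=g_{s_i}$, read the bits of each stage $l\le i$ from $g_{s_i-s_l}$ (those of stage $|S|$ being $1$), and choose a declaration $D_i\in\Omega_i^n$.
\begin{enumerate}
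\item Include $\mathrm{item}(c,S,a)$ for each game $a$ that ends at stage $i$ and is declared alive at age $s_i$.
\item If $i<|S|$, include $\mathrm{key}(c,S,i,D)$ for every $D\ne D_i$.
\item If $i=|S|$, also choose $D_1,\dots,D_{i-1}$, and include $\mathrm{key}(c,S,l,D_l)$ for every $l<i$. The choice is allowed only if $(D_1,\dots,D_i)$ passes.
\end{enumerate}
The set $E$ consists of all sets of classes obtained in this way. If a hyperedge has several descriptions, we fix one.

Suppose that a hyperedge is realised at time $t$. As $\mathrm{clock}(g_d,d)$ is present, $g_d$ was drawn at one of the times $t-d,\dots,t$. The $g_d$ are distinct, so by induction $t>W$ and $g_d=c_{t-d}$ for all $d$. Only one item of class $\mathrm{clock}(c_t,0)$ is present, so there is at most one matching per period.

\medskip\noindent\emph{Capacity under $Y$.}
At time $t>W$, suppose that $c_{t-W},\dots,c_t$ are distinct and that truthful play passes all tests whose last stage is at time $t$. The truthful declarations then describe a hyperedge. We realise it, taking the items of colour $g_d$ from the batch of time $t-d$.

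This is feasible, because each reneging item is requested at one time at most and is alive at that time. A clock is requested at its deadline. A marked item is requested at its inspection, and only if it is alive. A key for a false declaration is requested at its own stage, and the key for the true declaration at the last stage. The capacity is therefore at least
\[
1-\frac{(W+1)^2}{N}-\frac{|\mathcal B|}{n\gamma^2}.
\]

\medskip\noindent\emph{Capacity under $Y'$.}
Fix a plan, an integer $\tau$ and a set $S\in\mathcal B$. Let $A$ be the event that the plan makes a matching at every time in $\tau+S$. If $\tau\le0$, then $A$ is empty, so assume $\tau\ge1$.

Call $\tau$ \emph{clean} if no item from another batch of colour $c_\tau$ is alive at any time in $\{\tau,\dots,\tau+W\}$. Let $\ell$ be the mean total lifetime of the items of one batch, which does not depend on $N$. Then $\tau$ fails to be clean with probability at most $(W+1)\ell/N$.

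The plan defines a player for the test $(\tau,S)$. At stage $i$, she copies the declaration for $(S,i)$ from the hyperedge realised at time $\tau+s_i$. If there is no such hyperedge, or if that declaration is illegal, she declares all items dead. This is a legal randomised strategy. Indeed, what the plan knows at time $\tau+s_i$ consists of the observations of stages $1,\dots,i$ and of variables independent of this test.

Suppose that $A$ occurs and $\tau$ is clean. By the clocks, the hyperedges at the times $\tau+S$ read the correct bits and use the items of batch $\tau$ for this test. By rule 1, their declarations are legal, so the player copies all of them. By rule 2, the only key that can remain from a stage $l<|S|$ is that of the declaration made at that stage. By rule 3, the player passes. Lemma \ref{lem:parallel} now gives
\[
\P(A)\le\frac{W+1}{n\gamma^2}+\frac{(W+1)\ell}{N}.
\]

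Choose $n$ and then $N$ so that this bound is at most $2^{-K}\varepsilon$ and the capacity under $Y$ is at least $1-\varepsilon$. In any block of $K$ consecutive periods, the set of matching times is then admissible with probability at least $1-\varepsilon$. The mean number of matchings in the block is thus at most $m_K+\varepsilon K$. By repeating the plan, we may assume that its horizon is a multiple of $K$. Its rate is then at most $\delta(Y,Y')+2\varepsilon$.
\end{proof}

Lemmas \ref{lem:lower} and \ref{lem:upper} together give our main result.

\begin{theorem}
\label{thm:main}
In the model of Section \ref{sec:prelim}, any two reneging mechanisms satisfy
\[
\rho(Y,Y')=\delta(Y,Y').
\]
The worst case is approached by unweighted hypergraphs with a single non-reneging class. In particular, $\Lambda(Y)\subset\Lambda(Y')$ holds in every setting if and only if every finite set of ages is good.
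\end{theorem}

For the last assertion, note that a bad set $S$ gives $m_K<K$ for $K=1+\max S$, and hence $\delta(Y,Y')<1$.

\begin{remark}
The theorem also applies to reward maximisation in models where all classes renege. Add a separate non-reneging class to each hyperedge. By the first half of the proof of Lemma \ref{lem:region}, $h(y)$ is then the optimal long-run reward for the reward vector $y$. So $\delta(Y,Y')$ is also the worst-case ratio of optimal rewards, and the worst case is approached with unit rewards.
\end{remark}

\subsection{Patience laws}

For silent mechanisms the imitation density can be computed.

\begin{theorem}
\label{thm:silent}
Let $F$ and $F'$ be silent mechanisms. If $F(s)>F'(s)$ for some $s$, then $\rho(F,F')=0$. Otherwise $\rho(F,F')=1/d$, where $d$ is the least positive integer such that
\begin{equation}
\label{eq:lag}
F(s+d)F'(s)\le F(s)F'(s+d)\qquad\text{for all }s\ge0,
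\end{equation}
and $\rho(F,F')=0$ if there is no such integer.
\end{theorem}

\begin{proof}
If $F(s)>F'(s)$, then $\{s\}$ is bad by (b), and no non-empty set is admissible. Assume now that $F\le F'$, and put $g=F/F'$, with $0/0=0$. Then \eqref{eq:hr} is equivalent to $g(t)\le g(s)$. We claim that $S$ is good if and only if $g$ is non-increasing on $S$.

Let $S$ be good, and let $s<t$ be in $S$. If $F'(s)=0$, then $g(t)=0$. Otherwise, the event $\{Y_s\ne\dagger\}$ is contained in $\{Y'_s\ne\dagger\}$ by (b). As $Y'$ is silent, (a) makes the first event independent of $Y'$ given the second. Hence
\[
F(t)\le\P(Y_s\ne\dagger,\ Y'_t\ne\dagger)=F(s)\frac{F'(t)}{F'(s)},
\]
which is \eqref{eq:hr}.

Conversely, let $g$ be non-increasing on $S=\{s_1<\dots<s_j\}$, and let $U$ be an independent uniform variable on $[0,1]$. Declare the virtual item alive at age $s_i$ if $Y'_{s_i}\ne\dagger$ and $U<g(s_i)$. These events decrease with $i$ and have probabilities $F(s_i)$. At the first $s_i$ where the virtual item is not alive, draw its lifetime from the law of $T$ given $s_{i-1}<T\le s_i$, with $s_0=-1$. If there is no such age, draw it given $T>s_j$. This coupling satisfies (a) and (b), which proves the claim.

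By the claim, the difference of any two distinct elements of an admissible set satisfies \eqref{eq:lag}, and every finite progression of step $d$ is admissible. So $m_K=\lceil K/d\rceil$, or $m_K=1$ if there is no $d$. Theorem \ref{thm:main} concludes.
\end{proof}

Every value $1/d$ occurs. Take $F=1/2$ at ages $0,\dots,d-1$ and $F=0$ afterwards, and let $F'$ agree with $F$ except that $F'(0)=1$.

\begin{corollary}
\label{cor:silent}
For silent mechanisms in discrete time, the following hold.
\begin{enumerate}
\item $\rho(F,F')=1$ if $F'$ dominates $F$ in the hazard rate order, and $\rho(F,F')\le1/2$ otherwise.
\item If $F\ne F'$ have the same mean, then $\rho(F,F')=\rho(F',F)=0$.
\item Let $F(s)=(1-\alpha)^{s+1}$ with $0<\alpha<1$. Let $F'$ agree with $F$ except that $F'(1)=F(1)+\eta$, where $0<\eta\le\alpha(1-\alpha)$. Then $F\le F'$, but $\rho(F,F')=0$.
\end{enumerate}
\end{corollary}

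\begin{proof}
The hazard rate order means that $F\le F'$ and $d=1$. Distinct survival functions with the same sum must cross. In the third case, $g(1)<1=g(1+d)$ for every $d\ge1$.
\end{proof}

In the third case, the only change is that a proportion $\eta$ of the marked items stay one period longer. Still, for every $\varepsilon>0$, Lemma \ref{lem:upper} gives a model whose capacity falls from at least $1-\varepsilon$ to at most $2\varepsilon$.

\subsection{Mechanisms that display information}

\subsubsection*{Example 1: announced lifetimes}

Suppose that both mechanisms have bounded lifetimes and only announce them at age $0$. If $T'$ is stochastically larger than $T$, we can draw $T\le T'$ on arrival, so $\rho=1$. Otherwise some singleton is bad and $\rho=0$. The usual stochastic order is thus the right one when lifetimes are known.

\subsubsection*{Example 2: warnings}

Let $Y'$ be silent and geometric, with $0<\alpha<1$. Let $Y$ have the same lifetime law, but display a warning in the last period of life. Since the lifetime laws agree, (b) forces the two items to be alive on the same event at each age of a good set. Suppose that $\{s,t\}$ is good, with $s<t$. By (a), given a virtual warning at age $s$, the real item survives to age $t$ with positive probability. The virtual item does not, which is a contradiction. Hence $\rho(Y,Y')=0$: one period of notice can multiply the capacity by an arbitrarily large factor.

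\subsubsection*{Example 3: missing differences}

Let $\Delta$ be a finite non-empty set of positive integers. An item displays a uniform $d\in\Delta$ at age $0$, and a fair coin decides whether its lifetime is $d$ or $d+1$. The coin is shown at age $0$ under $Y$, and at age $1$ under $Y'$.

If $0\notin S$, then $S$ is good, as we can use the same coin. If $S\cap\Delta=\emptyset$, then $S$ is good, as we can use an independent coin. If $S$ contains $0$ and some $d\in\Delta$, then for items displaying $d$ the coins must be independent by (a) and equal by (b), so $S$ is bad. Therefore $\rho(Y,Y')$ is the largest density of a set of integers with no difference in $\Delta$. Finding this density is Motzkin's problem \cite{CG}. For instance, $\Delta=\{2,3\}$ gives $2/5$, so the form of the answer in Theorem \ref{thm:silent} is special to silent mechanisms.

\section{Poisson arrivals}
\label{sec:poisson}

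The constructions above use batches to synchronise items. We now show that the hazard rate order is also the right condition in the usual continuous-time model.

In this section, single items arrive according to independent Poisson processes of rates $\mu_v$. Patience times are independent, hidden, and of finite mean. An item with patience $T$ is alive at all ages $s\le T$, and its departure is seen only afterwards. We write $F(s)=\P(T\ge s)$. Plans act on an interval $[0,K]$, and settings and $\Lambda$ are defined as before. The proof of Lemma \ref{lem:region} applies unchanged, since disjoint frames of equal length are still i.i.d.

\begin{theorem}
\label{thm:poisson}
Let $F$ and $F'$ be the survival functions of atomless patience laws of finite mean, and suppose that $F'(s)<1$ for all $s>0$.

If \eqref{eq:hr} holds for all real $0\le s<t$, then $\Lambda(F)\subset\Lambda(F')$ in every setting with Poisson arrivals. Otherwise, there is a weighted model with Poisson arrivals, seven classes, four hyperedges and one marked class, which is stabilisable under $F$ but not under $F'$.
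\end{theorem}

\begin{proof}
If \eqref{eq:hr} holds, then $g=F/F'$ is non-increasing and at most $1$, again with $0/0=0$. Give each marked item an independent uniform variable $U$, and treat it as gone once $g$ at its age is at most $U$. The resulting lifetimes have law $F$, so every plan for $F$ can be run under $F'$.

Suppose now that \eqref{eq:hr} fails for some $s<t$. By continuity we may assume $s>0$, and we can choose $c,\theta>0$ with $2\theta<s$ and $s+2\theta<t$ such that
\[
\frac{F'(t-\theta)}{F'(s+\theta)}\le c,\qquad \gamma:=\frac{F(t+\theta)-cF(s-\theta)}{8}>0.
\]

\medskip\noindent\emph{The model.}
There are three reneging classes. Class $v$ is marked. Class $b$ has patience $s$ or $t+\theta$, each with probability $1/2$. Class $z$ has arrival rate $n/t$ and exponential patience of mean $n^2$; collecting $n$ of its items serves as a timer of length $t$. Each of the four hyperedges contains one item of its own non-reneging class. Three \emph{small} hyperedges contain, besides it, one item $v$, $b$ or $z$, and have rewards $\gamma$, $c$ and $\gamma/n$ respectively. The \emph{large} hyperedge contains one $v$, one $b$ and $n$ items $z$, and has reward $1+2\gamma+c$.

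For a plan of horizon $K$, let $M$ be the number of large matchings, and let $L_v,L_b,L_z$ be the numbers of items that arrive and are never matched. The mean reward is $K(\gamma\mu_v+c\mu_b+\gamma\mu_z/n)$ plus the \emph{gain}
\[
\E\Big[M-\gamma L_v-cL_b-\frac\gamma nL_z\Big].
\]

Choose $\mu_b>0$ with $\mu_b\E[T']\le\gamma(1-F'(\theta))$, and put $p=1-e^{-\mu_b\theta/2}$. Consider the first $n$ items $z$ after a given time. Let $\varepsilon_n$ be the probability that the time taken for them to arrive differs from $t$ by more than $\theta/2$, or that one of them has patience less than $t+\theta$. As $\varepsilon_n\to0$, we can fix $n$ with $\varepsilon_n\le\gamma p/4$. Finally, $\mu_v\le\gamma/n^3$ will be small.

\medskip\noindent\emph{The gain under $F'$.}
Fix a plan. For a large matching, let $\tau$ and $\beta$ be the arrival times of its items $v$ and $b$. We count it in the first of the following cases that applies.
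\begin{enumerate}
\item Some $z$ is in the buffer at time $\tau$. The mean number of arrivals of class $v$ at such times is at most $\mu_v\E\int_0^KZ_z(r)\,\mathrm dr$. Each waiting $z$ reneges at rate $n^{-2}$, so this is at most $\mu_vn^2\E[L_z]\le(\gamma/n)\E[L_z]$.

\item At least $n$ items $z$ arrive in $(\tau,\tau+t-\theta)$, or another $v$ arrives within $3\theta$ of $\tau$. The mean number of such items $v$ is at most $K\mu_v(\varepsilon_n+6\theta\mu_v)$. In the two remaining cases, $v$ is matched at age at least $t-\theta$.

\item We have $\beta>\tau+\theta$. For a given $v$, let $A$ be the event that the plan would leave it unmatched up to age $\theta$ if it stayed alive until then. This event is independent of its patience $T'$ and of the arrivals after $\tau+\theta$. The present case requires $A$ and an arrival of class $b$ in $(\tau+\theta,\tau+T']$, so it has probability at most $\P(A)\mu_b\E[T']$. The item is never matched with probability at least $\P(A)(1-F'(\theta))$. This case thus contributes at most $\gamma\E[L_v]$.

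\item We have $\beta\le\tau+\theta$. As $b$ is alive at the matching, also $\beta\ge\tau-2\theta$. The matching occurs no earlier than $\beta+t-2\theta>\beta+s$, so the plan left $b$ unmatched at age $s$. At time $\beta+s$, the item $v$ is already identified as the only arrival of its class in $[\beta-\theta,\beta+2\theta]$, and its age is at most $s+\theta$. Given the history at that time, a $b$ left unmatched is used in this case with probability at most $\frac12F'(t-\theta)/F'(s+\theta)\le c/2$. It reneges at once with probability $1/2$. This case thus contributes at most $c\,\E[L_b]$.
\end{enumerate}
Adding up, the gain per unit time is at most $\mu_v(\gamma p/4+6\theta\mu_v)$.

\medskip\noindent\emph{The gain under $F$.}
By default, use the small hyperedges: match $v$ and $z$ on arrival, and match $b$ at age $s$ or at the horizon. We depart from this rule when a $v$ arrives at a time $\tau\in[t+\theta,K-t-\theta]$, no other $v$ arrived in the preceding $t+\theta$ units of time, and some $b$ arrived in the preceding $\theta/2$.

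In that case, keep this $v$, one such $b$, and up to $n$ new items $z$ until time $\tau+t+\theta/2$. If $v$ has left by the time $b$ reaches age $s$, match $b$ at that age by its small hyperedge. At time $\tau+t+\theta/2$, make a large matching if possible, and use the small hyperedges for what remains.

These attempts do not overlap. Each succeeds with probability at least $F(t+\theta)/2-\varepsilon_n$. It loses at most one $v$ and $n$ items $z$, and it loses its $b$ with probability at most $F(s-\theta)/2$. Its mean gain is therefore at least
\[
\frac{F(t+\theta)-cF(s-\theta)}{2}-2\gamma-\varepsilon_n\ge\gamma .
\]
As $K\to\infty$, the gain per unit time is at least $\mu_v\gamma p\,e^{-\mu_v(t+\theta)}$.

For small $\mu_v$, this exceeds the bound under $F'$, so $\Lambda(F)\not\subset\Lambda(F')$. Each hyperedge can be used alone at a positive rate under $F$, and we conclude as in Lemma \ref{lem:star}.
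\end{proof}

\begin{remark}
The assumption $F'(s)<1$ cannot be dropped. If $T'=T+1$, the controller can ignore each marked item for one unit of time, and a delayed Poisson process is again Poisson. So nothing is lost, although $T+1$ does not dominate $T$ in the hazard rate order when the hazard rate of $T$ is strictly decreasing.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For independent reneging in discrete time, we have found the exact worst-case effect of a change of mechanism on the stability region. In the worst case, a controller can do no better than to imitate the old mechanism at as many review times as possible. For patience laws, a stability region computed for one law is safe for another in all models exactly when the hazard rate does not increase at any age. Neither equal means nor stochastically longer patience guarantee any positive fraction of it.

Three questions remain. The hyperedges in Lemma \ref{lem:upper} are very large; Lemma \ref{lem:star} shows that a loss already occurs with hyperedges of size three, but we have not determined the worst loss for a given size. Under Poisson arrivals, Theorem \ref{thm:poisson} says when a loss is possible, but not how large it can be. Finally, the exchange argument of Lemma \ref{lem:swap} concerns one item at a time, and a comparison theorem for mechanisms that are correlated across items would need a substitute for it.

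\end{document}
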